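# When Does Electrostatic Distillation Beat Its Teacher?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) distills an electrostatic generative model without using data, yet its generators can outperform their teacher. The existing theory of IPFM assumes an exact teacher and cannot account for this. We study IPFM with an arbitrary teacher, which need not be the field of any charge distribution. If the regularization weight $\alpha$ lies in $[\frac12,1]$, the field of every equilibrium generator is at least as accurate as the teacher, *for all data distributions simultaneously*. It is strictly more accurate unless the teacher is already a true field. We determine exactly which weights have this property. In the diffusion limit they form the interval $[\frac12,1]$. At finite auxiliary dimension, with noise levels bounded away from zero, the interval widens by an explicit margin. Finally, only $\alpha=1$ averages out zero-mean teacher errors in general. With this weight the generator can converge to the data even though exact integration of the teacher's ODE fails.

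## 1. Introduction

Diffusion models (Ho et al., 2020; Karras et al., 2022) generate samples by integrating a learned vector field. In electrostatic models (Xu et al., 2022) this field is the direction of the Coulomb force exerted by the data. PFGM++ (Xu et al., 2023) joins the two families through an auxiliary dimension $D$, with diffusion at $D=\infty$.

Integration is slow, so these models are distilled. IPFM (Shlenskii & Korotin, 2026) trains a generator whose own field matches the teacher. Its loss contains a weight $\alpha$ taken from Score identity Distillation (Zhou et al., 2024, SiD), and $\alpha=\frac12$ gives the unregularized method. Shlenskii and Korotin prove that the unregularized problem recovers the data when the teacher is exact. Their experiments show three things that this theorem does not address. The generator can beat the teacher, however many sampling steps the teacher is given. The weight $\alpha=1$ works better than $\alpha=\frac12$. The weight $\alpha=1.2$ works with one teacher and diverges with another.

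However, it is not clear how a method that sees no data could correct a teacher at all. Kornilov et al. (2026) expect a data-free generator to inherit the teacher's errors, and add real data for that reason. Chen et al. (2025) prove an improvement for low-rank Gaussian data and a linear generator, where the gain comes from giving the generator the correct rank. We know of no such guarantee for general data and teachers.

We start from the observation that a trained network is in general not the field of any charge distribution, while the field of a generator always is. Distillation must therefore change the teacher, and we ask when the change is guaranteed to be an improvement.

**Our contributions** are the following:

- **Improvement Without Data.** For $\alpha\in[\frac12,1]$, the generator's field error is at most the teacher's, minus an explicit remainder (Theorem 3.2). The result holds in every dimension and needs no accuracy, smoothness or coverage assumption.
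- **The Role of the Regularization.** We find the exact set of weights with this guarantee for every $D$ and every compact data domain (Theorem 3.4). We also show that $\alpha=1$ is the only weight that is never biased by zero-mean teacher noise (Theorem 3.6).

## 2. Background

We first fix notation for electrostatic fields and their denoising form (§2.1). We then recall the IPFM updates (§2.2).

### 2.1. Electrostatic Fields and Denoising Models

**Perturbation Kernel.** Data and generator outputs lie in a compact set $\mathcal Y\subset\mathbb R^N$ of diameter $d>0$, such as the pixel cube. Let $\mathcal P$ be the set of probability measures on $\mathcal Y$, with the weak topology. For an integer $D\ge1$ and $r=\sigma\sqrt D$, the PFGM++ kernel is the density

$$
k_\sigma(x\mid y)\propto\big(|x-y|^2+r^2\big)^{-(N+D)/2}.
$$

For $D=\infty$ it is the density of $\mathcal N(y,\sigma^2I)$. We write $p_\sigma(x)=\int k_\sigma(x\mid y)\,p(dy)$.

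The noise level has a positive continuous probability density $\lambda$ on $(\sigma_{\min},\sigma_{\max})$, where $0\le\sigma_{\min}<\sigma_{\max}<\infty$. This density absorbs the loss weighting. Put $\Omega=\mathbb R^N\times(\sigma_{\min},\sigma_{\max})$. Let $P_y$ be the law of $(x,\sigma)\in\Omega$ given $y$, with expectation $\mathbb E_y$, and let $P_p=\int P_y\,p(dy)$. The norms of $L^2(P_y)$ and $L^2(P_p)$ are denoted $\|\cdot\|_y$ and $\|\cdot\|_p$.

**Denoising Models.** The normalized field of $p\in\mathcal P$ is $(x-\hat y_p)/\sigma$, where

$$
\hat y_p(x,\sigma)=\frac{1}{p_\sigma(x)}\int y\,k_\sigma(x\mid y)\,p(dy).
$$

We identify a field with its denoiser, and call the functions $\hat y_p$ *true fields*. A denoiser $g$ generates samples through the ODE $dx/d\sigma=(x-g)/\sigma$, started from $k_{\sigma_{\max}}(\cdot\mid0)$.

**Field Error.** The risk of $g$ at $y$ is $R_g(y)=\mathbb E_y|g-y|^2$. Since $\hat y_q$ is a conditional expectation,

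$$
\int\mathbb E_y\langle g,\hat y_q-y\rangle\,q(dy)=0\qquad\text{for all }g\in L^2(P_q).\tag{1}
$$

Hence the *field error* of $g$ on a data distribution $q$ is also its excess training loss:

$$
\mathcal E_q(g):=\|g-\hat y_q\|_q^2=\int\big(R_g-R_{\hat y_q}\big)\,dq.\tag{2}
$$

### 2.2. Inverse Poisson Flow Matching

A *teacher* is any measurable map $T:\Omega\to\mathbb R^N$ such that $|T|^2$ is uniformly integrable under the laws $P_y$, $y\in\mathcal Y$. Every bounded network qualifies, and so does every network of linear growth when $D>2$.

IPFM alternates two updates. First, a student denoiser is fitted to the generator distribution $p$, and its optimum is $\hat y_p$. Second, the student is frozen and the generator decreases the average over its outputs of

$$
V_p(y)=R_T(y)-R_{\hat y_p}(y)-(2\alpha-1)\,\|T-\hat y_p\|_y^2.\tag{3}
$$

At $D=\infty$ this is twice the SiD loss with weight $\alpha$. With $\Delta=T-\hat y_p$, expanding the squares gives

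$$
V_p(y)=2\,\mathbb E_y\langle\Delta,\hat y_p-y\rangle+2(1-\alpha)\,\|\Delta\|_y^2.\tag{4}
$$

## 3. Main Results

In §3.1 we define the output of IPFM for an arbitrary teacher and compare it with that teacher. In §3.2 we relate the comparison to decision theory. We find the exact range of $\alpha$ in §3.3 and study noisy teachers in §3.4. The proofs are in Appendix A.

### 3.1. The Inverse Problem with an Imperfect Teacher

For $\alpha\ne\frac12$, the generator update is not the gradient of the inverse matching objective (Kornilov et al., 2026). We therefore describe the output as a point where neither update can make progress.

**Definition 3.1** (IPFM Equilibrium). For $p,q\in\mathcal P$, let $\Gamma(p,q)=\int V_p\,dp-\int V_p\,dq$. We call $p$ an *$\alpha$-equilibrium* if $\Gamma(p,q)\le0$ for all $q\in\mathcal P$.

Equivalently, $p$ is supported on the minimizers of $V_p$. The definition does not involve the data.

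**Theorem 3.2** (Improvement over the Teacher). *An $\alpha$-equilibrium exists for every teacher and every $\alpha\in\mathbb R$. For all $p,q\in\mathcal P$,*

$$
\mathcal E_q(\hat y_p)+(2\alpha-1)\|T-\hat y_p\|_q^2+2(1-\alpha)\|T-\hat y_p\|_p^2=\mathcal E_q(T)+\Gamma(p,q).\tag{5}
$$

*If $\alpha\in[\frac12,1]$ and $p$ is an $\alpha$-equilibrium, then*

$$
\mathcal E_q(\hat y_p)\le\mathcal E_q(T)\qquad\text{for every }q\in\mathcal P.\tag{6}
$$

*In that case, either $T=\hat y_p$ almost everywhere, or (6) is strict for every $q$. The first alternative holds exactly when $T$ is a true field.*

By (2), inequality (6) says that the student denoises *every single point* of $\mathcal Y$ at least as well as the teacher does.

Identity (5) also covers incomplete optimization. The bound degrades only by $\Gamma(p,q)$, the amount by which the generator's loss exceeds the loss that real samples would incur. For instance, a generator that is optimal against its student within a restricted class satisfies (6) for all $q$ in the closed convex hull of that class.

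The field error controls the generated distribution. If $\mathcal E_q(\hat y_{p_n})\to0$, then $p_n\to q$ (Lemma A.2). For $D=\infty$, $\sigma_{\min}>0$ and $\lambda=\sigma^{-3}/Z$, the mismatched estimation formula of Verdú (2010) states that

$$
Z\,\mathcal E_q(\hat y_p)=\mathrm{KL}(q_{\sigma_{\min}}\|p_{\sigma_{\min}})-\mathrm{KL}(q_{\sigma_{\max}}\|p_{\sigma_{\max}}).
$$

The last divergence is at most $d^2/(2\sigma_{\max}^2)$ by convexity. So (6) bounds the *forward* divergence from data to generator, although the teacher is queried only around generated samples.

### 3.2. Connection to Statistical Decision Theory

The complete class theorem of Wald (1950) says that, on a compact parameter space and under suitable regularity, every estimator is matched or improved by a Bayes estimator. A related principle holds for incoherent probability forecasts (Predd et al., 2009). Theorem 3.2 shows that the equilibria of IPFM are priors of exactly this kind.

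The unregularized objective is $L(p)=\|T-\hat y_p\|_p^2$. Note that $L(q)=\mathcal E_q(T)$.

**Proposition 3.3** (The Unregularized Problem). *For every teacher, $L$ has a unique minimizer $p$ on $\mathcal P$, and $p$ is the unique $\frac12$-equilibrium. Moreover,*

$$
L(p)=\max_g\ \inf_{y\in\mathcal Y}\big[R_T(y)-R_g(y)\big],
$$

*where the maximum runs over all measurable denoisers and is attained at $\hat y_p$.*

The distillation loss left at the optimum is thus the largest improvement that can be guaranteed without seeing data.

At $\alpha=\frac12$, our argument is the classical least favorable prior argument, and (5) yields a Pythagorean inequality of the type studied by Grünwald & Dawid (2004). For other weights the two updates no longer form a zero-sum game. At $\alpha=1$, the weight that also arises in Score Implicit Matching (Luo et al., 2024), every equilibrium satisfies

$$
\|\hat y_p-\hat y_q\|_q^2+\|T-\hat y_p\|_q^2\le\|T-\hat y_q\|_q^2.\tag{7}
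$$

This is the inequality obeyed by an orthogonal projection onto a convex set. Here it holds in the norm of the unknown data distribution, and no convexity of the set of true fields is needed.

### 3.3. The Exact Range of the Regularization Weight

Call $\alpha$ *safe* if (6) holds for every teacher and every $\alpha$-equilibrium.

**Theorem 3.4** (Exact Safe Range). *Let*

$$
\kappa=\exp\!\Big((N+D)\operatorname{arsinh}\frac{d}{2\sigma_{\min}\sqrt D}\Big)
$$

*if $D<\infty$ and $\sigma_{\min}>0$, and let $\kappa=\infty$ otherwise. Then $\alpha$ is safe if and only if*

$$
\frac12-\frac1{2(\kappa-1)}\ \le\ \alpha\ \le\ 1+\frac1{2(\kappa-1)}.\tag{8}
$$

*Outside this range, (6) fails for a smooth bounded teacher.*

The answer depends on $\mathcal Y$ only through its diameter, and on the noise schedule only through $\sigma_{\min}$. The constant $\kappa$ is the supremum of the likelihood ratio between two points of $\mathcal Y$, which polynomial tails keep finite. Failure takes different forms on the two sides of the range.

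**Proposition 3.5** (Outside the Safe Range).

*(a) If $0<\alpha<\frac12$, every $\alpha$-equilibrium satisfies $\mathcal E_q(\hat y_p)\le\big(\frac{1-\alpha}{\alpha}\big)^2\mathcal E_q(T)$ for all $q$.*

*(b) Let $\alpha>1$, $D=\infty$, $\sigma_{\min}>0$ and $\mathcal Y=[0,1]^N$. For every $q$ with $q(\{0\})=0$ and every $\varepsilon>0$, there is a smooth bounded teacher with $\mathcal E_q(T)<\varepsilon$ for which the point mass $\delta_0$ is an $\alpha$-equilibrium.*

The mechanism in (b) is visible in (4). For $\alpha>1$, the generator is rewarded for moving to places where teacher and student disagree, including places where the teacher was never trained.

### 3.4. Filtering Teacher Noise

The same formula singles out $\alpha=1$ as the only weight for which $V_p$ is affine in the teacher. For other weights, the local *variance* of the teacher's error pushes on the generator. A similar variance bias is known for residual gradient methods in reinforcement learning (Baird, 1995).

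Fix $q\in\mathcal P$ and $b>0$. For $m\ge2$, partition $\Omega$ into $m$ cells of $P_q$-measure $1/m$. Let $T=\hat y_q+e$, where $e$ is a jointly measurable random field with $|e|\le b$ and pointwise mean zero, whose restrictions to the cells are independent. The teacher's error $\|e\|_q^2$ need not decrease with $m$.

**Theorem 3.6** (Only $\alpha=1$ Filters Noise).

*(a) There are numbers $\varepsilon_m\to0$ such that, with probability at least $1-1/m$, every $1$-equilibrium satisfies $\mathcal E_q(\hat y_p)\le\varepsilon_m$. If $D<\infty$ and $\sigma_{\min}>0$, one can take*

$$
\varepsilon_m=C\,\frac{(\log m)^{N+1}}{m},\qquad C=C(b,\mathcal Y,D,\sigma_{\min}).
$$

*(b) Let $\alpha\ne1$. Suppose that $|e|$ is a nonrandom function, the same for all $m$, and that $y\mapsto\|e\|_y^2$ is not constant on the support of $q$. Then there is $c>0$ such that, with probability tending to one, every $\alpha$-equilibrium satisfies $\mathcal E_q(\hat y_p)\ge c$.*

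Errors as in (b) exist whenever $q$ is not a point mass. Take a field equal to a constant vector on a suitable half-space and zero elsewhere, and give it an independent random sign on each cell.

Samplers respond to field errors in their own ways. Khelifa et al. (2026) study which part of the error affects a diffusion model, and Zhou (2026) shows that small errors need not give Wasserstein convergence. The next result separates IPFM from the teacher's ODE at the level of samples.

**Proposition 3.7** (Separation from the Teacher's Sampler). *For every $q\in\mathcal P$ there are $c>0$ and smooth, uniformly bounded teachers $T_n$ with two properties. Exact integration of the ODE of $T_n$ ends at distance at least $\frac12$ from $\mathcal Y$ with probability at least $c$. Every sequence of $1$-equilibria of $T_n$ converges to $q$.*

## 4. Relation to Experimental Results

We ran no experiments. The findings below are those of Shlenskii & Korotin (2026). They are consistent with our theorems, but we have not shown that the mechanisms above cause them.

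**Surpassing the Teacher.** On FFHQ with $D=128$, the two-step generators reach FID 2.12 at $\alpha=\frac12$ and 1.72 at $\alpha=1$. The teacher still has FID 2.44 after 999 evaluations. Theorem 3.2 shows that correction without data is possible at both weights. Proposition 3.7 shows that the gain can be out of reach of any method that reproduces the teacher's trajectories.

**The Preference for $\alpha=1$.** Their ablation improves as $\alpha$ grows from 0 to 1. The term of (4) that turns teacher noise into bias is proportional to $1-\alpha$.

**Divergence at $\alpha=1.2$.** At $D=\infty$, this weight diverged for one teacher architecture and was stable for another. By Proposition 3.5(b), no positive bound on the teacher's field error excludes a collapsed equilibrium at such a weight.

## 5. Discussion and Limitations

**Potential Impact.** Inverse distillation repairs a learned field as well as accelerating it. It cannot repair a teacher that is the true field of the wrong distribution, but for $\alpha\in[\frac12,1]$ it strictly improves every other teacher. This gives a direct test: near equilibrium, the auxiliary student should have a lower held-out denoising loss than the teacher.

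**Limitations.** Our guarantees concern field error, and do not imply a better FID for every teacher. They assume an optimal student and a loss weight that depends only on the noise level, whereas implementations also use a sample-dependent normalization. We do not prove that alternating gradient updates reach an equilibrium. At image scale the finite-$D$ margin in (8) is negligible, and the logarithmic factor in Theorem 3.6 makes that rate informative only in low dimension. Finally, safety is a worst-case notion, and a particular teacher may do well outside (8).

## References

Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Chen, T., Zhang, Y., Wang, Z., Wu, Y. N., Leong, O., and Zhou, M. Denoising score distillation: From noisy diffusion pretraining to one-step high-quality generation. arXiv:2503.07578, 2025.

Fan, K. A minimax inequality and applications. In *Inequalities III*, 1972.

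Ghosal, S. and van der Vaart, A. W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 2001.

Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Karras, T., Aittala, M., Aila, T., and Laine, S. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

Khelifa, N. B., Turner, R. E., and Venkataramanan, R. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179, 2026.

Kornilov, N., Li, D., Mavrin, T., Leonov, A., Gushchin, N., Burnaev, E., Koshelev, I., and Korotin, A. Universal inverse distillation for matching models with real-data supervision (no GANs). *ICLR*, 2026.

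Luo, W., Huang, Z., Geng, Z., Kolter, J. Z., and Qi, G.-J. One-step diffusion distillation through score implicit matching. *NeurIPS*, 2024.

Predd, J. B., Seiringer, R., Lieb, E. H., Osherson, D. N., Poor, H. V., and Kulkarni, S. R. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 2009.

Shlenskii, D. and Korotin, A. Overclocking electrostatic generative models. *ICML*, 2026. arXiv:2509.22454.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

Wald, A. *Statistical Decision Functions*. Wiley, 1950.

Xu, Y., Liu, Z., Tegmark, M., and Jaakkola, T. Poisson flow generative models. *NeurIPS*, 2022.

Xu, Y., Liu, Z., Tian, Y., Tong, S., Tegmark, M., and Jaakkola, T. PFGM++: Unlocking the potential of physics-inspired generative models. *ICML*, 2023.

Zhou, M., Zheng, H., Wang, Z., Yin, M., and Huang, H. Score identity distillation: Exponentially fast distillation of pretrained diffusion models for one-step generation. *ICML*, 2024.

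Zhou, Y. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A. Proofs

Throughout, $\mathbf u$ is the first coordinate vector and $B$ is a closed ball containing $\mathcal Y$. The $C^2(B)$ norm of a function is the largest of the suprema of its absolute value, the length of its gradient and the operator norm of its Hessian. We begin with four lemmas.

**Lemma A.1** (Continuity). *If $p_n\to p$ in $\mathcal P$, then $\sup_y\|\hat y_{p_n}-\hat y_p\|_y\to0$. Each $V_p$ is continuous, and*

$$
\sup_y|V_p(y)-V_{p'}(y)|\le C\sup_y\|\hat y_p-\hat y_{p'}\|_y,
$$

*where $C$ depends only on $\alpha$, $\mathcal Y$ and an upper bound for $\sup_y\|T\|_y$.*

*Proof.* By Scheffé's lemma, $y\mapsto P_y$ is continuous in total variation. So $y\mapsto\mathbb E_yg$ is continuous for bounded $g$, equicontinuously over uniformly bounded families. By truncation it is also continuous for uniformly integrable $g$. With (4), this gives the continuity of $V_p$.

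The kernel is positive and continuous in $y$, so $\hat y_{p_n}\to\hat y_p$ pointwise and boundedly. The functions $y\mapsto\|\hat y_{p_n}-\hat y_p\|_y^2$ are equicontinuous and tend to zero pointwise, hence uniformly on $\mathcal Y$. The last claim follows from (4) and the Cauchy–Schwarz inequality. ∎

The next lemma extends the uniqueness argument of Shlenskii & Korotin (2026, Appendix A) from densities to Schwartz distributions. The use of curl and divergence is theirs.

**Lemma A.2** (Rigidity). *Let $p\in\mathcal P$, and let $\mu$ be a compactly supported Schwartz distribution, acting in the variable $y$, with*

$$
\mu\big[k_\sigma(x\mid y)\,(\hat y_p(x,\sigma)-y)\big]=0\qquad\text{for all }(x,\sigma)\in\Omega.
$$

*Then $\mu$ is a multiple of $p$. Consequently, for each $q\in\mathcal P$, the function $p\mapsto\mathcal E_q(\hat y_p)$ is bounded away from zero outside any neighborhood of $q$.*

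*Proof.* Put $\mu_\sigma(x)=\mu[k_\sigma(x\mid y)]$ and $a=\mu_\sigma/p_\sigma$, a smooth function on $\Omega$.

For finite $D$, use the variables $(x,r)$ and define

$$
F_\mu(x,r)=\mu\Big[(x-y,\,r)\,\big(|x-y|^2+r^2\big)^{-(N+D)/2}\Big].
$$

The hypothesis says that $F_\mu=aF_p$. Direct differentiation shows that both fields are curl-free and satisfy $\operatorname{div}(r^{D-1}F)=0$. Therefore $\nabla a$ is both parallel and orthogonal to $F_p$. The last component of $F_p$ is positive, so $\nabla a=0$.

For $D=\infty$, the hypothesis gives $\nabla_x\mu_\sigma=\sigma^{-2}(\hat y_p-x)\mu_\sigma$. The density $p_\sigma$ satisfies the same equation, so $\nabla_xa=0$.

In both cases, for a fixed $\sigma$, the convolution of $\mu-cp$ with the kernel vanishes for some constant $c$. The kernel is a scale mixture of Gaussians, so its Fourier transform is positive. Hence $\mu=cp$.

If $\mathcal E_q(\hat y_p)=0$, then $\hat y_p=\hat y_q$ everywhere by continuity, and taking $\mu=q$ gives $q=p$. The last claim now follows from Lemma A.1 and the compactness of $\mathcal P$. ∎

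**Lemma A.3** (Density). *Fix $p\in\mathcal P$. For $\psi\in C_c^\infty(\Omega;\mathbb R^N)$, put $S\psi(y)=\mathbb E_y\langle\psi,\hat y_p-y\rangle$. Every $h\in C^\infty(\mathbb R^N)$ with $\int h\,dp=0$ is a limit in $C^2(B)$ of functions $S\psi$.*

*Proof.* Let a continuous linear functional on $C^2(B)$ vanish on all $S\psi$. Its restriction to $C^\infty(\mathbb R^N)$ is a compactly supported distribution $\mu$. It commutes with the integral defining $S\psi$, whose integrand is a continuous, compactly supported, $C^2(B)$-valued function on $\Omega$. Since $\psi$ is arbitrary and $\lambda>0$, the hypothesis of Lemma A.2 holds. Thus $\mu=cp$ and $\mu[h]=0$. The Hahn–Banach theorem gives the claim. ∎

**Lemma A.4** (Oscillation). *Let $\chi\in C_c^\infty(\Omega)$ and $\omega_n=\sqrt2\,\chi\cos(nx_1)\,\mathbf u$. For every smooth $F(x,\sigma,y)$, the functions $\mathbb E_y\langle\omega_n,F\rangle$ and $\|\omega_n\|_y^2-\mathbb E_y\chi^2$ of $y$ are $O(n^{-2})$ in $C^2(B)$.*

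*Proof.* The second function equals $\mathbb E_y[\chi^2\cos(2nx_1)]$. In both cases, differentiate in $y$ under the integral and integrate by parts twice in $x_1$. ∎

### Proof of Theorem 3.2

**Step 1: Existence.** We use the inequality of Fan (1972). Let $X$ be a compact convex subset of a Hausdorff topological vector space. Let $\Gamma:X\times X\to\mathbb R$ be lower semicontinuous in its first argument, quasiconcave in its second, and zero on the diagonal. Then some $p\in X$ satisfies $\Gamma(p,q)\le0$ for all $q\in X$.

On $X=\mathcal P$, our $\Gamma$ is continuous in $p$ by Lemma A.1, affine in $q$, and zero on the diagonal. So an equilibrium exists.

**Step 2: The identity.** Let $\Delta=T-\hat y_p$. Integrating (4) against $p$ and using (1) gives

$$
\int V_p\,dp=2(1-\alpha)\|\Delta\|_p^2.\tag{9}
$$

Integrating (3) against $q$ and using (2) gives

$$
\int V_p\,dq=\mathcal E_q(T)-\mathcal E_q(\hat y_p)-(2\alpha-1)\|\Delta\|_q^2.
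$$

Subtracting proves (5).

**Step 3: The comparison.** For $\alpha\in[\frac12,1]$, the coefficients $2\alpha-1$ and $2(1-\alpha)$ are nonnegative and sum to one. This gives (6). The laws $P_p$ and $P_q$ have positive densities, so (6) is strict unless $\Delta=0$ almost everywhere, in which case $T$ is a true field. Conversely, if $T=\hat y_{p'}$, then (6) with $q=p'$ and Lemma A.2 give $p=p'$. ∎

### Proof of Proposition 3.3

Let $p$ be a $\frac12$-equilibrium. Since $L(q)=\mathcal E_q(T)$, identity (5) gives $L(q)\ge L(p)+\mathcal E_q(\hat y_p)$ for all $q$. By Lemma A.2, $p$ is the unique minimizer of $L$, and hence also the unique equilibrium.

By (9), we have $R_T-R_{\hat y_p}=V_p\ge L(p)$ on $\mathcal Y$. For any denoiser $g$,

$$
\inf_y\,[R_T-R_g]\le\int(R_T-R_g)\,dp=L(p)-\mathcal E_p(g)\le L(p).\qquad∎
$$

### Proof of Theorem 3.4

The proof has four steps. We identify $\kappa$, prove sufficiency, choose a candidate equilibrium, and construct a teacher for it.

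Choose coordinates so that the points $y^0=0$ and $y^1=d\mathbf u$ belong to $\mathcal Y$. Let $B$ be the closed ball of radius $d$ about $0$.

**Step 1: $\kappa$ is the supremum of $k_\sigma(x\mid y)/k_\sigma(x\mid y')$ over $(x,\sigma)\in\Omega$ and $y,y'\in\mathcal Y$.** Let $D<\infty$ and $v=|x-y|$. Then

$$
\frac{|x-y'|^2+r^2}{|x-y|^2+r^2}\le\frac{(v+d)^2+r^2}{v^2+r^2}\le\Big(\frac d{2r}+\sqrt{1+\frac{d^2}{4r^2}}\Big)^2=e^{2\operatorname{arsinh}(d/2r)}.
$$

The second inequality is an equality at the positive root of $v(v+d)=r^2$. The first is an equality for $y=y^1$, $y'=y^0$ and $x=(d+v)\mathbf u$. Raising to the power $(N+D)/2$ and letting $\sigma\downarrow\sigma_{\min}$ gives $\kappa$. For $D=\infty$, the ratio is unbounded along the axis $\mathbb R\mathbf u$.

By symmetry and continuity, $k_\sigma(x\mid y^1)/k_\sigma(x\mid y^0)$ takes every value in $(1/\kappa,\kappa)$ at some $(x,\sigma)\in\Omega$ with $x$ on this axis.

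**Step 2: Sufficiency.** Put $c(t)=2\alpha-1+2(1-\alpha)t$. Checking the endpoints shows that (8) is equivalent to $c\ge0$ on $(1/\kappa,\kappa)$. If $\Delta=T-\hat y_p$ vanishes almost everywhere, (6) is trivial. Otherwise (5) reads

$$
\mathcal E_q(T)-\mathcal E_q(\hat y_p)=c(t)\,\|\Delta\|_q^2-\Gamma(p,q),\qquad t=\frac{\|\Delta\|_p^2}{\|\Delta\|_q^2}.\tag{10}
$$

Step 1 gives $1/\kappa\le t\le\kappa$. So under (8), the right side is nonnegative at every equilibrium.

**Step 3: A candidate equilibrium.** Suppose that (8) fails. By Steps 1 and 2, there is $(x_*,\sigma_*)\in\Omega$, with $x_*$ on the axis, such that $c$ is negative at $k_{\sigma_*}(x_*\mid y^1)/k_{\sigma_*}(x_*\mid y^0)$.

Write $y=(s,z)\in\mathbb R\times\mathbb R^{N-1}$ and $\iota(s,z)=(s,-z)$. Call a function *symmetric* if it is invariant under $\iota$, and a field $\psi$ *symmetric* if $\psi(\iota x,\sigma)=\iota\psi(x,\sigma)$.

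Take a nonzero symmetric bump $\chi\ge0$ in $C_c^\infty(\Omega)$ supported near $(x_*,\sigma_*)$. Put

$$
W(y)=\mathbb E_y\chi^2,\qquad p=\epsilon\,\delta_{y^0}+(1-\epsilon)\,\delta_{y^1},\qquad\overline W=\int W\,dp.
$$

If the support of $\chi$ and the number $\epsilon>0$ are small enough, then

$$
c\big(\overline W/W(y^0)\big)<0.\tag{11}
$$

Fix these choices. The field $\hat y_p$ is symmetric. Hence $S\psi$ and $y\mapsto\|\psi\|_y^2$ are symmetric whenever $\psi$ is.

Every $(s,z)\in\mathcal Y$ lies within distance $d$ of both $y^0$ and $y^1$. Therefore $0\le s\le d$ and

$$
|z|^2\le\min\{s(2d-s),\,(d-s)(d+s)\}\le3s(d-s).\tag{12}
$$

**Step 4: A teacher for which $p$ is an equilibrium.** The first coordinate of $\hat y_p$ lies strictly between $0$ and $d$, so $S(\chi\mathbf u)$ is positive at $y^0$ and negative at $y^1$. Let $\psi_1$ be the multiple of $\chi\mathbf u$ with $2S\psi_1(y^0)-2S\psi_1(y^1)=1$. Choose $\eta>0$ with $\eta\,(1+6\|S\psi_1\|_{C^2})<\frac12$.

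The function

$$
h(y)=s(d-s)-2(1-\alpha)\big(W(y)-\overline W\big)
$$

is smooth and symmetric, and $\int h\,dp=0$. Lemma A.3 gives $\psi$ with $\|2S\psi-h\|_{C^2}\le\eta$. After averaging $\psi$ with its reflection, we may assume that it is symmetric. For $|\theta|\le3\eta$, define the smooth bounded teacher

$$
T=\hat y_p+\Delta,\qquad\Delta=n^{-1}\omega_n+n^{-2}(\psi+\theta\psi_1).
$$

By Lemma A.4, $n^2\|\Delta\|_y^2=W(y)+O(n^{-2})$ and $nS\omega_n=O(n^{-1})$ in $C^2(B)$, uniformly in $\theta$. So (4) gives

$$
n^2V_p(y)=2(1-\alpha)\overline W+s(d-s)+g_\theta(y),\qquad g_\theta=2\theta S\psi_1+(2S\psi-h)+O(n^{-1}).
$$

The function $g_\theta$ is symmetric. For large $n$, we have $\|g_\theta\|_{C^2}\le\frac12$, and $g_\theta(y^0)-g_\theta(y^1)$ differs from $\theta$ by less than $3\eta$. By the intermediate value theorem, we can choose $\theta$ with $g_\theta(y^0)=g_\theta(y^1)$.

The error bound for linear interpolation now gives $g_\theta(s,0)\ge g_\theta(y^0)-\frac14s(d-s)$. Symmetry gives $\nabla_zg_\theta(s,0)=0$, so $g_\theta(s,z)\ge g_\theta(s,0)-\frac14|z|^2$. With (12), we obtain on $\mathcal Y$

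$$
n^2\big(V_p(y)-V_p(y^0)\big)\ge\tfrac34s(d-s)-\tfrac14|z|^2\ge0.
$$

Also $V_p(y^0)=V_p(y^1)$. Thus $p$ is an $\alpha$-equilibrium, and $\Gamma(p,q)=0$ for $q=\delta_{y^0}$.

As $n\to\infty$, the ratio $t$ in (10) tends to $\overline W/W(y^0)$. By (11), $\mathcal E_q(\hat y_p)>\mathcal E_q(T)$ for large $n$. ∎

### Proof of Proposition 3.5

**Part (a).** Put $v=\mathcal E_q(\hat y_p)^{1/2}$ and $w=\mathcal E_q(T)^{1/2}$. By (5) and the triangle inequality,

$$
v^2-w^2\le(1-2\alpha)\|T-\hat y_p\|_q^2\le(1-2\alpha)(v+w)^2.
$$

Hence $v-w\le(1-2\alpha)(v+w)$, that is, $\alpha v\le(1-\alpha)w$.

**Part (b).** Take $p=\delta_0$, so that $\hat y_p=0$. Let $V^0$ be the function (4) for the exact teacher $\hat y_q$. Since $\hat y_q$ is bounded and $\sigma_{\min}>0$, it is Lipschitz on the cube with some constant $\Lambda$. Put $M=N(\Lambda+2)/(\alpha-1)$.

Fix $\sigma_*\in(\sigma_{\min},\sigma_{\max})$. For $A\ge1$, let $x_*=-A\sigma_*^2(1,\dots,1)$. On the cube,

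$$
\varphi(y):=\frac{k_{\sigma_*}(x_*\mid y)}{k_{\sigma_*}(x_*\mid0)}\le e^{-A\sum_iy_i}\le1-\frac{|y|}{2N}.
$$

Since $q(\{0\})=0$, we can fix $A$ so large that $M\int\varphi\,dq<\varepsilon$.

A suitably normalized bump $\chi$ concentrated at $(x_*,\sigma_*)$ makes $\mathbb E_y\chi^2$ arbitrarily close to $M\varphi$ in $C^2(B)$. Let $T=\hat y_q+\omega_n$. By Lemma A.4, for a sufficiently concentrated bump and then large $n$, we have $\mathcal E_q(T)<\varepsilon$ and

$$
V_p=V^0-2(\alpha-1)M\varphi+g
$$

with $g$ a $1$-Lipschitz function. Therefore

$$
V_p(y)-V_p(0)\ge\big(-\Lambda+(\Lambda+2)-1\big)|y|=|y|,
$$

and $\delta_0$ is an equilibrium. ∎

### Proof of Theorem 3.6

**Step 1: A bound in terms of covering numbers.** Let $\mathcal H=\{\hat y_p-\hat y_q:p\in\mathcal P\}$. By Lemma A.1, it is compact in $L^2(P_q)$. For a $1$-equilibrium $p$ and $h=\hat y_p-\hat y_q$, inequality (7) is equivalent to

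$$
\|h\|_q^2\le\langle e,h\rangle_q.\tag{13}
$$

Let $h_1,\dots,h_K$ be an $\epsilon$-net of $\mathcal H$ of minimal size $K=K(\epsilon)$. Each $\langle e,h_i\rangle_q$ is a sum of independent centered terms, one for each cell $\Omega_j$, bounded by $b\,m^{-1/2}\|h_i\mathbf 1_{\Omega_j}\|_q$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$,

$$
\langle e,h_i\rangle_q\le\tau\|h_i\|_q\quad\text{for all }i,\qquad\tau=b\sqrt{2\log(Km)/m}.
$$

On this event, (13) gives $\|h\|_q^2\le\tau(\|h\|_q+\epsilon)+b\epsilon$. Hence

$$
\mathcal E_q(\hat y_p)\le\tau^2+2(\tau+b)\epsilon.\tag{14}
$$

Letting $\epsilon\to0$ slowly enough with $m$ proves the first claim of (a).

**Step 2: The covering number at finite $D$.** We adapt the moment method of Ghosal & van der Vaart (2001). Let $\rho=\sigma_{\min}\sqrt D/(4\sqrt N)$. For $y'\in\mathcal Y$ and $z\in\mathbb C^N$ with $\max_i|z_i|\le\rho$,

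$$
\frac{k_\sigma(x\mid y'+z)}{k_\sigma(x\mid y')}=(1+\zeta)^{-(N+D)/2},\qquad\zeta=\frac{z\cdot z-2z\cdot(x-y')}{|x-y'|^2+r^2}.
$$

Here $|\zeta|\le\frac1{16}+\frac14<\frac12$. For $p,p'\in\mathcal P$ and $(x,\sigma)\in\Omega$, define

$$
F(y)=\frac{k_\sigma(x\mid y)}{p_\sigma(x)}\,\big(y-\hat y_{p'}(x,\sigma)\big).
$$

Then $\int F\,d(p-p')=(\hat y_p-\hat y_{p'})(x,\sigma)$. Each coordinate of $F$ is holomorphic on the polydisc of radius $\rho$ about $y'$, and is bounded there by $C_0=2^{(N+D)/2}\kappa(d+\rho)$. By Cauchy's estimates, its Taylor coefficients in the variable $(y-y')/\rho$ are at most $C_0$ in absolute value.

Partition $\mathcal Y$ into Borel sets $A_1,\dots,A_J$, with $A_j$ within sup-norm distance $\rho/2$ of a point $c_j\in\mathcal Y$. The local moments

$$
\int_{A_j}\big((y-c_j)/\rho\big)^\gamma\,p(dy),\qquad\gamma\in\mathbb N_0^N,
$$

are at most $2^{-|\gamma|}p(A_j)$ in absolute value. Fix an integer $\ell\ge1$. Suppose that the local moments of $p$ and $p'$ agree to within $\delta=2^{-\ell}(\ell+1)^{-N}$ for all $j$ and all $\gamma\in\{0,\dots,\ell\}^N$. Summing the Taylor series then bounds each coordinate of $\hat y_p-\hat y_{p'}$ by $C_0(J+N2^N)2^{-\ell}$, uniformly on $\Omega$.

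Rounding these moments divides $\mathcal P$ into at most $(2/\delta+1)^{J(\ell+1)^N}$ classes. Hence $\log K(\epsilon)\le C\log^{N+1}(1/\epsilon)$ for $\epsilon\le\frac12$. Taking $\epsilon=1/m$ in (14) completes (a).

**Step 3: Bias for $\alpha\ne1$.** The function $W(y)=\|e\|_y^2$ is nonrandom, continuous, and not $q$-almost surely constant. So the set

$$
U=\Big\{y:(1-\alpha)W(y)<(1-\alpha)\int W\,dq\Big\}
$$

has $q(U)>0$. Let $q'=q(\cdot\mid U)$ and $\beta=2(1-\alpha)\int W\,d(q-q')>0$. By (1), (4) and (9),

$$
\Gamma(q,q')=\beta-2\langle e,\hat y_q-\hat y_{q'}\rangle_{q'}.
$$

The inner product is a sum of $m$ independent centered terms, each bounded by $bd/(m\,q(U))$. Thus $\Gamma(q,q')>\beta/2$ with probability tending to one.

By (9), $\Gamma(p,q')=2(1-\alpha)\|T-\hat y_p\|_p^2-\int V_p\,dq'$. The norm $\|T-\hat y_p\|_p$ differs from $(\int W\,dp)^{1/2}$ by at most $\sup_y\|\hat y_p-\hat y_q\|_y$. So Lemma A.1 gives a neighborhood of $q$, independent of $m$ and of the realization of $e$, on which $|\Gamma(p,q')-\Gamma(q,q')|<\beta/2$.

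With probability tending to one, this neighborhood contains no equilibrium. Outside it, Lemma A.2 gives $\mathcal E_q(\hat y_p)\ge c$. ∎

### Proof of Proposition 3.7

Let $M=\max_{y\in\mathcal Y}|y_1|$. For $n\ge13$, put

$$
T_n=\hat y_q+e_n,\qquad e_n=(2M+3)\sin(nx_1)\,\mathbf u.
$$

**The generator.** By the Riemann–Lebesgue lemma, $e_n\to0$ weakly in $L^2(P_q)$. The sequence is bounded and $\mathcal H$ is compact, so $\sup_{h\in\mathcal H}|\langle e_n,h\rangle_q|\to0$. By (13) and Lemma A.2, every sequence of $1$-equilibria converges to $q$.

**The sampler.** As $\sigma$ decreases, $x_1$ moves in the direction of

$$
(2M+3)\sin(nx_1)+(\hat y_q)_1-x_1.
$$

In the slab $|x_1|<M+3$, this quantity is positive where $\sin(nx_1)=1$ and negative where $\sin(nx_1)=-1$. A trajectory starting with $M+1<x_1<M+2$ is therefore trapped between two such hyperplanes, each within $2\pi/n<\frac12$ of its starting point. It stays at distance at least $\frac12$ from $\mathcal Y$. The prior gives this set of starting points a positive probability that does not depend on $n$. ∎
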